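# A Feedback Variable-Metric Projection Method for Monotone Mixed Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the scaling matrix of the scaled projection method can replace strong monotonicity, and we show that it can. The matrix may be diagonal and arbitrarily close to the identity, provided it reacts to the iterates. The iteration is otherwise unchanged: it solves one subproblem per step, centred at the current point, with a constant step size. With an explicit rule for the diagonal, the iterates converge on every solvable pseudomonotone equilibrium problem of Lipschitz type over a closed convex set. For monotone mixed variational inequalities the averaged iterates have gap $O(1/N)$. Under strong monotonicity the complexity is linear in the condition number $\kappa$. For monotone equations a second diagonal rule attains the optimal last-iterate residual rate $O(1/k)$. When the eigenvalues of the metric lie in $[1/\mu,\mu]$, with $1\le\mu\le2$, the best R-linear ratio at a constant step size is $1-\Theta(\kappa^{-2}+(\mu-1)\kappa^{-1})$. Metrics that converge, or that are fixed in advance, cannot improve the quadratic dependence on $\kappa$.

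**Keywords:** mixed variational inequality; equilibrium problem; variable metric; gap function; last-iterate convergence.

**AMS Subject Classification:** 47J20; 65K15; 90C33; 49J40.

## 1. Introduction

Fix a nonempty closed convex set $K\subseteq\mathbb R^n$ and a bifunction $G\colon K\times K\to\mathbb R$ that vanishes on the diagonal. The *equilibrium problem* (EP) asks for $x^*\in K$ with
$$G(x^*,y)\ge0\qquad\forall\,y\in K .$$
For an operator $F\colon K\to\mathbb R^n$ and a convex lower semicontinuous $\varphi\colon K\to\mathbb R$, the choice
$$G(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\tag{1}$$
gives the *mixed variational inequality* (MVI). The case $\varphi=0$ is the *variational inequality* (VI). We study the scaled iteration
$$x_{k+1}=\operatorname*{arg\,min}_{y\in K}\Big\{G(x_k,y)+\tfrac1{2\alpha}\|y-x_k\|^2_{D_k^{-1}}\Big\},\tag{2}$$
where $D_k$ is symmetric with eigenvalues in $[1/\mu,\mu]$. For a VI this is the scaled projection method. On $K=\mathbb R^n$ it reads $x_{k+1}=x_k-\alpha D_kF(x_k)$.

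With $D_k=I$ the iteration spirals outward when $F$ is a planar rotation through a right angle. The classical cures alter the iteration. They add an extragradient step [2], an optimistic correction [3], an averaged centre [4], or an anchor [5].

Alshahrani [1] recently built a gap-function method for all three problems on the subproblem (2). For VI and MVI with an $m$-strongly monotone, $L$-Lipschitz operator, and with summable changes of the metric, he proves R-linear convergence. The best ratio his bound gives is $(1-\mu^{-4}\kappa^{-2})^{1/2}$, where $\kappa=L/m$. Merely monotone problems are not covered, and no linear rate is obtained for EP. In discussing his experiments he attributes the slow progress on rotational problems to the inability of a diagonal metric to act on off-diagonal coupling [1, §6.6].

We ask whether this limitation persists when the diagonal varies. *Can the choice of $D_k$ alone make (2) converge on every monotone problem, and at what rate?* It can, for every $\mu>1$, and the rates have the optimal order.

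Three lines of work are close to this question. Variable-metric splitting theory [6] treats changes of the metric as summable perturbations of an iteration that already converges. Here the changes are the cause of convergence, and they cannot be summable (Proposition 4.11).

Bowling and Veloso [7] introduced state-dependent learning rates as a way to stabilize gradient play. They prove convergence for two-player, two-action games with infinitesimal steps. Our first rule is in the spirit of their "win or learn fast" principle.

The closest precedent with rates is due to Shugart and Altschuler [8]. Their step sizes, which are sometimes negative, make gradient descent-ascent converge on unconstrained convex-concave problems. For nonlinear problems they use random steps and obtain the best-iterate residual rate $O(k^{-1/2})$, as well as the optimal linear rate in the strongly convex-concave case. Their construction needs the min-max structure, and they show that nonnegative schedules fail. Our steps are deterministic, positive and nearly constant. They escape that obstruction because they depend on the iterates.

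Our contributions are the following.

1. An explicit diagonal rule (Algorithm 1) under which (2) converges for pseudomonotone EP of Lipschitz type. The regularized gaps are summable, and for monotone problems the averaged iterates have gap $O(1/N)$ (Theorem 4.4). The set $K$ need not be bounded or a product.
2. An R-linear rate under strong pseudomonotonicity (Theorem 4.5). For strongly monotone VI and MVI the complexity is linear in $\kappa$ (Corollary 4.6).
3. A second diagonal rule with $\|F(x_k)\|=O(1/k)$ for monotone equations (Theorem 4.9).
4. The order of the best ratio as a function of $\kappa$ and $\mu$ (Theorem 4.10), and the necessity of feedback (Proposition 4.11).

All constants are independent of $n$. For fixed $\mu>1$, the orders in items 1–3 are the optimal ones for deterministic first-order methods on monotone problems [5, 9, 10]. Modified iterations are known to reach them, and also to give linear rates for EP [11]. The new point is that (2) needs no modification.

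Section 2 fixes notation and Section 3 states the algorithm. Section 4 contains the analysis and the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean norm $\|\cdot\|$ and put $\|x\|_D^2=\langle x,Dx\rangle$. The solution set is $S$, and $x_{k,j}$ is the $j$th coordinate of $x_k$. Convergence is *R-linear with ratio* $q\in(0,1)$ if $\|x_k-x^*\|=O(q^k)$.

### 2.1 Scaling and gap functions

Let $\mathfrak D_\mu$ denote the symmetric matrices with spectrum in $[1/\mu,\mu]$. The regularized gap of Fukushima [12] and Mastroeni [13] is
$$g_{\alpha,D}(x)=-\min_{y\in K}\Big\{G(x,y)+\tfrac1{2\alpha}\|y-x\|_{D^{-1}}^2\Big\}.$$
When $G(x,\cdot)$ is convex and lower semicontinuous, the minimizer is unique. The gap is then nonnegative on $K$, and its zero set is $S$.

### 2.2 Generalized monotonicity

**Definition 2.1.** With each condition required for all $x,y,z\in K$, the bifunction $G$ is

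- *monotone* if $G(x,y)+G(y,x)\le0$;
- *pseudomonotone* if $G(x,y)\ge0$ implies $G(y,x)\le0$;
- *strongly pseudomonotone* with modulus $m>0$ if $G(x,y)\ge0$ implies $G(y,x)\le-m\|x-y\|^2$;
- *of Lipschitz type* with constants $c_1,c_2>0$ if
$$G(x,z)-G(x,y)\le G(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{3}$$

**Remark 2.2.** For the bifunction (1),
$$G(x,z)-G(x,y)-G(y,z)=\langle F(x)-F(y),z-y\rangle .$$
If $F$ is $L$-Lipschitz, then (3) holds whenever $4c_1c_2=L^2$. Taking $z=x$ shows that $G$ is monotone when $F$ is. It also shows that $G$ is strongly pseudomonotone with modulus $m$ when $F$ is $m$-strongly monotone.

## 3. The feedback-metric algorithm for VI/MVI/EP

Fix $\mu\in(1,2]$ and set
$$\varepsilon=\frac{\mu-1}{100},\qquad\theta=\frac{\varepsilon}{14},\qquad s(p,a)=\frac{p^2+a^2}{p^2+pa+2a^2},\qquad s(0,0)=1 .$$
Since $4(p^2+pa+2a^2)-3(p^2+a^2)=(p+2a)^2+a^2$, we have
$$0<s(p,a)\le\tfrac43,\qquad |s(p,a)-1|=\frac{|a|\,|p+a|}{p^2+pa+2a^2}\le\frac{2|a|}{|p|}\quad(p\ne0).\tag{4}$$

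> **Algorithm 1 (Feedback metric).**
>
> *Initialization.* Choose $x_0\in K$, $\alpha>0$ and $\gamma\ge0$. Compute $x_1$ from (2) with $D_0=I$. Set $a_1=u_0=d_0=x_1-x_0$ and $p_1=0$.
>
> *For* $k=1,2,\dots$
>
> 1. Set $D_k=\operatorname{diag}\big(1+\varepsilon\,s(p_{k,j},a_{k,j})\big)_{j=1}^n$.
> 2. Compute $x_{k+1}$ from (2). Set $d_k=x_{k+1}-x_k$ and $u_k=D_k^{-1}d_k$.
> 3. Set $a_{k+1}=(1-\theta)a_k+\theta u_k$ and $p_{k+1}=(p_k+d_k-u_k)/(1+\gamma)$.

By (4), $I\preceq D_k\preceq(1+\frac43\varepsilon)I$, so $D_k\in\mathfrak D_\mu$. Each diagonal entry depends only on the past of its own coordinate.

The vector $a_k$ averages the unscaled steps, and $p_k$ records the extra displacement produced by the metric. When $|a|\ll|p|$ we have $s\approx1-a/p$. A coordinate therefore moves slightly faster while it undoes its recorded displacement, and slightly slower while it adds to it.

**Assumption 3.1.**

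(i) $G(x,\cdot)$ is convex and lower semicontinuous, and $G(\cdot,y)$ is upper semicontinuous.

(ii) $G$ is pseudomonotone and of Lipschitz type, and $S\neq\emptyset$.

(iii) $\alpha(c_2+9c_1/\theta^2)\le1/100$ and $0\le\gamma\le\varepsilon/1000$.

## 4. Convergence analysis

Until Section 4.1 we consider Algorithm 1 under Assumption 3.1. Fix $x^*\in S$, and put $R=\|x_0-x^*\|$ and $w_k=u_k-a_k$.

The optimality condition of (2) is
$$E_k(y):=\alpha\big[G(x_k,y)-G(x_k,x_{k+1})\big]+\langle u_k,y-x_{k+1}\rangle\ge0\qquad\forall\,y\in K.\tag{5}$$
Let $\delta_k=E_k(x_k)=-\alpha G(x_k,x_{k+1})-\langle u_k,d_k\rangle\ge0$. Then (5) can be written as
$$\langle u_k,x_k-y\rangle\le\alpha G(x_k,y)+\delta_k .\tag{6}$$
Since $D_k\succeq I$, we also have
$$\alpha\,g_{\alpha,D_k}(x_k)=\delta_k+\tfrac12\langle u_k,d_k\rangle\le\delta_k+\tfrac12\|d_k\|^2.\tag{7}$$

The function $s$ is matched to the potential
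$$\Phi(p,a)=\tfrac12p^2+\Psi(p,a),\qquad\Psi(p,a)=a^2\big(\pi-2\arctan(p/a)\big),\qquad\Psi(p,0)=0 .$$
Note that $0\le\Psi\le2\pi a^2$. For vector arguments, $\Phi$ and $\Psi$ are summed over the coordinates.

**Lemma 4.1 (Scalar potential).** *Let $p,a,u\in\mathbb R$, $w=u-a$ and $\hat p=p+\varepsilon s(p,a)u$. Then*

(i) $\varepsilon^{-1}\big[\Phi(\hat p,a+\theta w)-\Phi(p,a)\big]\le(p-a)u+\frac83\varepsilon u^2+|a||w|+\frac\theta2w^2$;

(ii) $(1+\gamma)\Psi\big(p/(1+\gamma),a\big)\le\Psi(p,a)+8\gamma a^2$.

**Proof.** For $a\neq0$,
$$\Phi_p=p-\frac{2a^3}{p^2+a^2}=\frac{p-a}{s(p,a)},\qquad\Phi_{pp}=1+\frac{4a^3p}{(p^2+a^2)^2}\le3,$$
$$|\Phi_a|=\Big|2a\big(\pi-2\arctan(p/a)\big)+\frac{2a^2p}{p^2+a^2}\Big|\le14|a| .$$
The relations $s\Phi_p=p-a$, $\Phi_{pp}\le3$ and $|\Phi_a|\le14|a|$ also hold at $a=0$.

(i) Taylor's formula and (4) give $\Phi(\hat p,a)-\Phi(p,a)\le\varepsilon(p-a)u+\frac83\varepsilon^2u^2$. Moving $a$ to $a+\theta w$ adds at most $14\theta|a||w|+7\theta^2w^2$. Now use $14\theta=\varepsilon$.

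(ii) We have $|p\Psi_p|\le a^2$, so dividing $p$ by $1+\gamma$ changes $\Psi$ by at most $a^2\ln(1+\gamma)\le\gamma a^2$. The factor $1+\gamma$ adds at most $2\pi\gamma a^2$. ∎

The next lemma will control the errors involving $w_k$. It averages the inequalities (5), in the way bundle methods aggregate linearization errors [14].

**Lemma 4.2 (Averaged optimality).** *There are numbers $M_k\ge0$, with $M_1=4\alpha c_1\|d_0\|^2/\theta$, such that for $k\ge1$*
$$(1+\tfrac\theta4)M_{k+1}\le M_k-\delta_k-\langle w_k,d_k\rangle+\tfrac1{100}\|d_k\|^2 .$$

**Proof.** Define probability weights by $\pi_{1,0}=1$, $\pi_{k+1,k}=\theta$, and $\pi_{k+1,i}=(1-\theta)\pi_{k,i}$ for $i<k$. Then $a_k=\sum_{i<k}\pi_{k,i}u_i$. Put
$$\bar E_k=\sum_{i<k}\pi_{k,i}E_i(x_k),\qquad\rho_k=\sum_{i<k}\pi_{k,i}\|x_k-x_i\|^2,\qquad M_k=\bar E_k+\frac{4\alpha c_1}{\theta}\rho_k .$$
Applying (3) to $(x_i,x_k,x_{k+1})$ gives
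$$E_i(x_{k+1})\le E_i(x_k)-\delta_k-\langle u_k-u_i,d_k\rangle+\alpha c_1\|x_k-x_i\|^2+\alpha c_2\|d_k\|^2 .$$
Average with the weights $\pi_{k,i}$. Since $E_k(x_{k+1})=0$, the left side becomes $\bar E_{k+1}/(1-\theta)$. Hence
$$(1+\tfrac\theta4)\bar E_{k+1}\le\bar E_k-\delta_k-\langle w_k,d_k\rangle+\alpha c_1\rho_k+\alpha c_2\|d_k\|^2.\tag{8}$$

Minkowski's inequality gives
$$\sqrt{\rho_{k+1}}\le\sqrt{(1-\theta)\rho_k}+\|d_k\|\le(1-\tfrac\theta2)\sqrt{\rho_k}+\|d_k\|.$$
By convexity of the square, $\rho_{k+1}\le(1-\frac\theta2)\rho_k+\frac2\theta\|d_k\|^2$, and therefore
$$(1+\tfrac\theta4)\rho_{k+1}\le(1-\tfrac\theta4)\rho_k+\tfrac9{4\theta}\|d_k\|^2 .$$
Multiply by $4\alpha c_1/\theta$, add (8), and use Assumption 3.1(iii). ∎

For $y\in K$ and $k\geq1$ define
$$Q_k(y)=\tfrac12\|x_k-p_k-y\|^2+\varepsilon^{-1}\Phi(p_k,a_k),\qquad V_k(y)=Q_k(y)+2M_k+\theta^{-1}\|a_k\|^2 .$$

**Lemma 4.3 (Sufficient decrease).** *For all $y\in K$ and $k\ge1$,*
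$$(1+\gamma)V_{k+1}(y)+\delta_k+\tfrac1{16}\|d_k\|^2\le V_k(y)+\alpha G(x_k,y)+\gamma\|x_k-y\|^2.\tag{9}$$
*Moreover,*
$$V_k(y)\ge\frac{\|x_k-y\|^2}{2(1+\varepsilon)},\qquad V_1(y)\le\|x_0-y\|^2+\frac{18R^2}{\varepsilon}.\tag{10}$$

**Proof.** We drop the argument $y$, and the index $k$ from $a,u,w,d$. Let $\hat p=p_k+d-u$, and let $\hat Q$ be $Q_{k+1}$ with $\hat p$ in place of $p_{k+1}$. We have $x_{k+1}-\hat p=x_k-p_k+u$. Expand the square and apply Lemma 4.1(i) to each coordinate. The terms $\langle p_k,u\rangle$ cancel, and $\frac12\|u\|^2-\langle a,u\rangle=\frac12\|w\|^2-\frac12\|a\|^2$. With (6) this gives
$$\hat Q-Q_k\le\alpha G(x_k,y)+\delta_k-\tfrac12\|a\|^2+\|a\|\|w\|+\tfrac{1+\theta}2\|w\|^2+\tfrac83\varepsilon\|u\|^2.\tag{11}$$

Next, $p_{k+1}=\hat p/(1+\gamma)$. On expanding, $(1+\gamma)Q_{k+1}$ and $\hat Q$ contain the same cross term $-\langle x_{k+1}-y,\hat p\rangle$, and the coefficient of $\|\hat p\|^2$ is no larger in the former. Lemma 4.1(ii) therefore gives
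$$(1+\gamma)Q_{k+1}-\hat Q\le\tfrac\gamma2\|x_{k+1}-y\|^2+\tfrac{8\gamma}\varepsilon\|a_{k+1}\|^2\le\gamma\|x_k-y\|^2+\gamma\|d\|^2+\tfrac{8\gamma}\varepsilon\|a_{k+1}\|^2.\tag{12}$$

Also $\theta^{-1}(\|a_{k+1}\|^2-\|a\|^2)=2\langle a,w\rangle+\theta\|w\|^2$. Use Lemma 4.2 with $d=a+w+(d-u)$, $\|d-u\|\le\frac43\varepsilon\|u\|$ and $\gamma\le\theta/4$. This yields
$$2(1+\gamma)M_{k+1}-2M_k+\frac{\|a_{k+1}\|^2-\|a\|^2}{\theta}\le-2\delta_k-(2-\theta)\|w\|^2+\tfrac83\varepsilon\|w\|\|u\|+\tfrac1{50}\|d\|^2.\tag{13}$$

Put $t=\|a\|+\|w\|$. Then $\|u\|\le t$, $\|a_{k+1}\|\le t$ and $\|d\|^2\le1.03\,t^2$. Furthermore,
$$\tfrac12\|a\|^2-\|a\|\|w\|+\tfrac32\|w\|^2=\tfrac16t^2+\tfrac13\big(\|a\|-2\|w\|\big)^2 .$$
Add (11)–(13) and the remaining term $\gamma\theta^{-1}\|a_{k+1}\|^2$. We obtain
$$\begin{aligned}(1+\gamma)V_{k+1}-V_k\le{}&\alpha G(x_k,y)+\gamma\|x_k-y\|^2-\delta_k\\&-\Big(\tfrac16-\tfrac32\theta-\tfrac{16}3\varepsilon-\tfrac{22\gamma}\varepsilon\Big)t^2+\big(\tfrac1{50}+\gamma\big)\|d\|^2 .\end{aligned}$$
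The first bracket is at least $0.09$ and the second is at most $0.021$. Since $0.09/1.03-0.021>1/16$, this proves (9).

The first bound in (10) follows from $\Phi(p_k,a_k)\ge\frac12\|p_k\|^2$ and the Cauchy–Schwarz inequality. For the second, use $E_0(x^*)\ge0$, (3) and $G(x_1,x^*)\le0$:
$$\tfrac12\big(\|d_0\|^2+\|x_1-x^*\|^2-R^2\big)=\langle d_0,x_1-x^*\rangle\le\alpha c_1\|d_0\|^2+\alpha c_2\|x_1-x^*\|^2 .$$
As $\alpha c_1,\alpha c_2\le0.01$, we get $\|d_0\|^2\le R^2/0.98$. Finally,
$$V_1(y)\le\|x_0-y\|^2+\Big(1+\frac{\pi+14}{\varepsilon}+\frac{8\alpha c_1}\theta\Big)\|d_0\|^2\le\|x_0-y\|^2+\frac{17.2}{\varepsilon}\|d_0\|^2 .\qquad∎$$

**Theorem 4.4 (Global convergence).** *Under Assumption 3.1 with $\gamma=0$, Algorithm 1 has the following properties.*

(i) $\sum_{k\ge1}g_{\alpha,D_k}(x_k)\le152R^2/(\alpha\varepsilon)$. *In particular, $\min_{1\le k\le N}g_{\alpha,D_k}(x_k)=O(1/N)$.*

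(ii) *The sequence $x_k$ converges to a solution.*

(iii) *If $G$ is monotone, then $\bar x_N=\frac1N\sum_{k=1}^Nx_k$ satisfies*
$$G(y,\bar x_N)\le\frac{\|x_0-y\|^2+18R^2/\varepsilon}{\alpha N}\qquad\forall\,y\in K .$$

**Proof.** (i) For $y\in S$, pseudomonotonicity gives $G(x_k,y)\le0$, so $V_k(y)$ is nonincreasing by (9). Summing (9) at $y=x^*$ gives
$$\sum_{k\ge1}\big(\delta_k+\tfrac1{16}\|d_k\|^2\big)\le V_1(x^*)\le19R^2/\varepsilon .$$
Now apply (7).

(ii) Since $V_k(x^*)$ is bounded, so are $x_k$ and $p_k$. By the last display, $\delta_k\to0$ and $u_k$ is square summable. Its moving average $a_k$ is then square summable too. By (6), $\liminf_kG(x_k,y)\ge0$ for each $y\in K$. Upper semicontinuity shows that every cluster point of $x_k$ lies in $S$.

The vectors $p_k$ need not tend to zero, so uniqueness of the cluster point requires a further argument. Let $z_k=x_k-p_k$ and $\zeta_k=(z_k,p_k)$. Then $z_{k+1}-z_k=u_k$ and $\zeta_{k+1}-\zeta_k\to0$. Choose a cluster point $\bar\zeta=(\bar z,\bar p)$ for which $J=\{j:\bar p_j\neq0\}$ has the largest cardinality.

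Suppose $\zeta_k\not\to\bar\zeta$. Choose $r>0$ such that $\|\zeta_k-\bar\zeta\|\ge r$ infinitely often and $|\bar p_j|\ge2r$ for $j\in J$. Take $\zeta_{k_i}\to\bar\zeta$, and let $l_i$ be the first index after $k_i$ with $\|\zeta_{l_i}-\bar\zeta\|\ge r$. Along a subsequence, $\zeta_{l_i}\to\zeta'=(z',p')$ with $\|\zeta'-\bar\zeta\|=r$.

We have $p'_j\ne0$ for $j\in J$, so maximality forces $p_j'=\bar p_j=0$ for $j\notin J$. For $j\in J$, large $i$ and $k_i\le k<l_i$, we have $|p_{k,j}|\ge r$. Then (4) gives
$$\big|(p_{k+1,j}-p_{k,j})-\varepsilon(z_{k+1,j}-z_{k,j})\big|\le2\varepsilon|a_{k,j}||u_{k,j}|/r .$$
The right side is summable in $k$. Hence $p'_j-\bar p_j=\varepsilon(z_j'-\bar z_j)$ for $j\in J$.

Both $\bar x=\bar z+\bar p$ and $x'=z'+p'$ lie in $S$, so $V_k(\bar x)-V_k(x')$ converges. Up to a constant, this difference equals $\langle z_k,x'-\bar x\rangle$. Therefore
$$0=\langle z'-\bar z,x'-\bar x\rangle=\|z'-\bar z\|^2+\varepsilon\sum_{j\in J}(z_j'-\bar z_j)^2 .$$
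Thus $z'=\bar z$ and $p'=\bar p$, which contradicts $r>0$.

(iii) Summing (9) and using monotonicity gives $\alpha\sum_{k=1}^NG(y,x_k)\le V_1(y)$. Apply (10) and the convexity of $G(y,\cdot)$. ∎

**Theorem 4.5 (R-linear convergence).** *Under Assumption 3.1, let $G$ be strongly pseudomonotone with modulus $m$, and let $0<\gamma\le\alpha m$. Then*
$$\|x_k-x^*\|^2\le\frac{40}{\varepsilon}\,(1+\gamma)^{-k}\,\|x_0-x^*\|^2\qquad\text{for all }k .$$

**Proof.** We have $\alpha G(x_k,x^*)+\gamma\|x_k-x^*\|^2\le0$. By (9), $V_k(x^*)\le(1+\gamma)^{1-k}\,19R^2/\varepsilon$ for $k\ge1$. The first bound in (10) completes the proof. ∎

### 4.1 Mixed variational inequalities

**Corollary 4.6.** *Consider a solvable MVI with a monotone, $L$-Lipschitz operator, and let $\alpha=\varepsilon/(4200L)$. With $\gamma=0$, all conclusions of Theorem 4.4 hold. If $F$ is $m$-strongly monotone, $\kappa=L/m\ge1$ and $\gamma=\alpha m$, then*
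$$\|x_k-x^*\|^2\le\frac{40}\varepsilon\Big(1+\frac{\varepsilon}{4200\,\kappa}\Big)^{-k}\|x_0-x^*\|^2 .$$

**Proof.** The bifunction (1) satisfies Assumption 3.1(i). In Remark 2.2 take $c_1=L\theta/6$ and $c_2=3L/(2\theta)$. Then $\alpha(c_2+9c_1/\theta^2)=3\alpha L/\theta=1/100$, and $\alpha m\le\varepsilon/4200$. Theorems 4.4 and 4.5 apply. ∎

**Remark 4.7.** A proper $\varphi$ that takes the value $+\infty$ is also allowed, with $x_0$ and $y$ restricted to its domain. The iterates stay in that domain. Inequality (6) bounds $\varphi(x_k)$ from above, so the cluster points lie there as well.

### 4.2 Monotone equations

Now let $K=\mathbb R^n$ and $\varphi=0$. Let $F$ be monotone and $L$-Lipschitz with $F(x^*)=0$, and keep $R=\|x_0-x^*\|$. In this setting the metric can also produce acceleration.

Write $[t]_r$ for the projection of $t$ onto $[-r,r]$. On vectors, this operation and $|\cdot|$ act coordinatewise.

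> **Algorithm 2 (Accelerated feedback metric).**
>
> *Initialization.* Set $\ell=10^{-5}\varepsilon^4$, $\alpha=\ell/L$, $\nu_k=(1/\ell+k/4)^{-1}$, $y_0=x_0$ and $u_{-1}=-\alpha F(x_0)$.
>
> *For* $k=0,1,\dots$
>
> 1. Set $u_k=-\alpha F(x_k)$, $v_k=u_k-u_{k-1}$ and $b_k=\nu_k(y_k-x_k)$.
> 2. Set $e_k=[v_k]_{\varepsilon|u_k|}$ and $f_k=[b_k]_{\varepsilon|u_k|}$.
> 3. Set $D_k=\operatorname{diag}\big(1+(e_{k,j}+f_{k,j})/u_{k,j}\big)_{j=1}^n$, with $0/0=0$.
> 4. Set $x_{k+1}=x_k-\alpha D_kF(x_k)$ and $y_{k+1}=y_k-f_k$.

Here $\|D_k-I\|\le2\varepsilon$, so $D_k\in\mathfrak D_\mu$, and $x_{k+1}-x_k=u_k+e_k+f_k$.

Without clipping, $e_k$ would be the optimistic correction [3] and $f_k$ a pull toward a moving anchor; compare [5, 15, 16]. As in [17], the proof applies monotonicity at points where the method never evaluates $F$. The new difficulty is that clipping removes both corrections in the coordinates where $F(x_k)$ is small.

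Set $\beta=40/\varepsilon^2$ and $\tilde u_k=-\alpha F(x_k+\beta v_k)$. Lipschitz continuity gives $\|v_{k+1}\|\le1.02\,\ell\|u_k\|$, and consequently
$$\|v_k\|\le2\ell\|u_k\|,\qquad\|\tilde u_k-u_k\|\le\ell\beta\|v_k\|\le\varepsilon\|u_k\|,\qquad\|\tilde u_{k+1}-u_k\|\le\varepsilon\|u_k\|.\tag{14}$$

With $\omega=1+1/\varepsilon$, define
$$H(u,b)=\sum_j\int_0^{u_j}\big(t+[b_j]_{\varepsilon|t|}\big)\,dt,\qquad T(u,v)=\big\langle v,[u]_{\omega|v|}\big\rangle .$$
Then $|H(u,b)-\frac12\|u\|^2|\le\frac\varepsilon2\|u\|^2$, and
$$\nabla_uH=u+[b]_{\varepsilon|u|},\qquad\nabla_bH=u-[u]_{|b|/\varepsilon}.\tag{15}$$
In particular, $\nabla_uH$ is $(1+\varepsilon)$-Lipschitz in $u$. Finally, put
$$T_k=T(u_{k-1},v_k),\qquad Z_k=\big(\tfrac\beta2-\tfrac35\big)\|v_k\|^2-T_k,\qquad W_k=H(\tilde u_k,b_k)+Z_k .$$
From $|T_k|\le\omega\|v_k\|^2$ and (14),
$$0\le Z_k\le\beta\|v_k\|^2,\qquad\tfrac13\|u_k\|^2\le H(\tilde u_k,b_k)\le\tfrac35\|u_k\|^2.\tag{16}$$

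**Lemma 4.8 (Residual decrease).** *If $\|y_i-x_i\|\le Y$ for $i=k,k+1$, then*
$$W_{k+1}+\tfrac18\|v_k\|^2\le(1-\nu_k)W_k+\nu_k^3Y^2/\varepsilon^2.\tag{17}$$

**Proof.** Put $t=\|v_k\|+\|v_{k+1}\|$, $h=v_{k+1}-v_k$ and $\tilde v=\tilde u_{k+1}-\tilde u_k$.

*Step 1: change of the first argument of $H$.* Monotonicity at $x_k+\beta v_k$ and $x_{k+1}+\beta v_{k+1}$ gives
$$\langle\tilde v,u_k+f_k\rangle\le-\langle\tilde v,e_k+\beta h\rangle .$$
Since $u_k+f_k=\nabla_uH(u_k,b_k)$, the descent lemma yields
$$H(\tilde u_{k+1},b_k)-H(\tilde u_k,b_k)\le-\langle\tilde v,e_k+\beta h\rangle+(1+\varepsilon)\|\tilde u_k-u_k\|\|\tilde v\|+\tfrac{1+\varepsilon}2\|\tilde v\|^2 .$$
Both $\|\tilde v-v_{k+1}\|$ and $\|\tilde u_k-u_k\|$ are at most $\ell\beta t$. Also $\|\tilde v\|\le2t$ and $\|e_k+\beta h\|\le(1+\beta)t$. The right side is therefore at most
$$-\langle v_{k+1},e_k+\beta h\rangle+\tfrac{1+\varepsilon}2\|v_{k+1}\|^2+\ell\beta(\beta+5)t^2.\tag{18}$$

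*Step 2: the loss from clipping.* We claim that
$$\langle v_k,v_k-e_k\rangle\le T(u_k,v_k)-T(u_{k-1},v_k).$$
Each coordinate contributes a nonnegative amount to the right side, because clipping is monotone and $u_k-u_{k-1}=v_k$. If $|v_{k,j}|\le\varepsilon|u_{k,j}|$, coordinate $j$ contributes zero to the left side. Otherwise $|u_{k,j}|$ and $|u_{k-1,j}|$ are at most $\omega|v_{k,j}|$. The contribution is then $v_{k,j}^2$ on the right and at most $v_{k,j}^2$ on the left. This proves the claim.

Since $[u]_r$ is $1$-Lipschitz in $r$, we have $|T(u_k,v_k)-T_{k+1}|\le\omega t\|h\|$. Together with $\|e_k\|\le t$, the claim gives
$$-\langle v_{k+1},e_k\rangle\le-\|v_k\|^2+T_{k+1}-T_k+(\omega+1)t\|h\| .$$
Insert this into (18), along with the identity $2\langle v_{k+1},h\rangle=\|v_{k+1}\|^2-\|v_k\|^2+\|h\|^2$. The error terms satisfy
$$(\omega+1)t\|h\|-\tfrac\beta2\|h\|^2+\ell\beta(\beta+5)t^2\le\Big(\frac{(\omega+1)^2}{2\beta}+0.017\Big)t^2\le0.062\big(\|v_k\|^2+\|v_{k+1}\|^2\big).$$
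As $\frac{1+\varepsilon}2+0.062\le\frac35$ and $1-0.062-\frac35\ge\frac14$, it follows that
$$H(\tilde u_{k+1},b_k)+Z_{k+1}\le W_k-\tfrac14\|v_k\|^2.\tag{19}$$

*Step 3: change of the second argument of $H$.* Put $U=\|u_k\|$ and $\eta=\nu_kY/\varepsilon$. We have
$$b_{k+1}-b_k=-\nu_k(u_k+e_k+2f_k)-\tfrac14\nu_k\nu_{k+1}(y_{k+1}-x_{k+1}),$$
so $\|b_{k+1}-b_k+\nu_ku_k\|\le\nu_k\varepsilon(3U+\eta)$.

Let $b$ lie on the segment from $b_k$ to $b_{k+1}$, so that $\|b\|\le\nu_kY$. By (14) and (15), the vector $\xi=\nabla_bH(\tilde u_{k+1},b)$ satisfies $\|\xi\|\le1.01U$ and $\|\xi-u_k\|\le\varepsilon U+\eta$. Hence
$$\langle\xi,b_{k+1}-b_k\rangle\le\nu_k\big(-0.95U^2+1.02U\eta\big)\le\nu_k\big(-\tfrac35U^2+\eta^2\big).$$
Integrate along the segment and use (16):
$$H(\tilde u_{k+1},b_{k+1})-H(\tilde u_{k+1},b_k)\le-\nu_kW_k+\nu_k\beta\|v_k\|^2+\nu_k\eta^2 .$$
Adding (19) and using $\nu_k\beta\le\frac18$ proves (17). ∎

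**Theorem 4.9 (Optimal last-iterate rate).** *For every $k\ge1$, Algorithm 2 satisfies*
$$\|F(x_k)\|\le\frac{3\cdot10^6}{\varepsilon^5}\cdot\frac{L\|x_0-x^*\|}{k}.$$

**Proof.** Put $Y=3R$, $B=Y^2/\varepsilon^2$ and $P_k=\|x_k-x^*\|^2+\|y_k-x^*\|^2$. We show by induction that $P_k\le Y^2/2$. This holds for $P_0=2R^2$.

Assume it holds up to index $k$. Then $\|y_i-x_i\|\le Y$ and $\|x_i-x^*\|\le Y$ for $i\le k$, so (17) holds at all indices $i<k$. We will use
$$\Big(\frac{\nu_{i+1}}{\nu_i}\Big)^2\ge1-\frac{\nu_i}2,\qquad\sum_{i\ge0}\nu_i^2\le5\ell,\qquad\sum_{i\ge0}\nu_i^{3/2}\le9\sqrt\ell .$$
Initially $W_0=\frac12\|u_0\|^2\le\frac12\ell^2R^2\le2B\nu_0^2$. Since $2(1-\nu_i)\nu_i^2+\nu_i^3\le2\nu_{i+1}^2$, inequalities (16) and (17) give
$$\|u_i\|^2\le3W_i\le6B\nu_i^2\qquad(i\le k).\tag{20}$$

Next multiply (17) by $\nu_{i+1}^{-3/2}$ and sum. The terms in $W$ telescope because $(1-\nu_i)\nu_{i+1}^{-3/2}\le\nu_i^{-3/2}$. We obtain
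$$\tfrac18\sum_{i<k}\nu_{i+1}^{-3/2}\|v_i\|^2\le2B\sqrt\ell+\tfrac{10}9B\sum_{i\ge0}\nu_i^{3/2}\le12B\sqrt\ell .$$
By Cauchy–Schwarz, $\big(\sum_{i<k}\|v_i\|\big)^2\le864\,\ell B$. By (20), $\sum_{i\le k}\|u_i\|^2\le30\,\ell B$. Since $\ell B\le10^{-9}Y^2$ and $\|v_k\|\le\|u_k\|$, we get $\sum_{i\le k}\|v_i\|\le Y/500$.

Monotonicity gives $\langle u_i,x_i-x^*\rangle\le0$. Clipping preserves signs, so $\langle f_i,x_i-y_i\rangle\le0$. Therefore
$$P_{i+1}-P_i\le2\langle e_i,x_i-x^*\rangle+\|x_{i+1}-x_i\|^2+\|f_i\|^2\le2Y\|v_i\|+2\|u_i\|^2 .$$
Summing over $i\le k$ gives $P_{k+1}\le2R^2+Y^2/100\le Y^2/2$, which closes the induction.

Thus (20) holds at every index. With $\nu_k\le4/k$ it gives $\alpha\|F(x_k)\|\le30R/(\varepsilon k)$, as claimed. ∎

### 4.3 Lower bounds

The lower bounds use $K=\mathbb R^2$ and the operator
$$F(x)=Ax,\qquad A=mI+\sqrt{L^2-m^2}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad0\le m\le L.\tag{21}$$
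It satisfies $\langle Ax,x\rangle=m\|x\|^2$ and $\|Ax\|=L\|x\|$.

Fix $0<m\le L$ and $\mu\in[1,2]$. Call $q\in(0,1)$ *attainable* if there is one $\alpha>0$ with the following property. For every VI with an $m$-strongly monotone, $L$-Lipschitz operator, and every start, some sequence in $\mathfrak D_\mu$ makes (2) converge R-linearly with ratio $q$. The matrices may be full and may be chosen with complete knowledge of the problem. Let $q^*$ be the infimum of the attainable ratios.

**Theorem 4.10 (Best ratio).** *There is an absolute constant $c>0$ such that, with $\kappa=L/m$,*
$$c\,\Delta\le1-q^*\le16\,\Delta,\qquad\Delta=\frac1{\kappa^2}+\frac{\mu-1}{\kappa}.$$

**Proof.** With $D_k=I$ and $\alpha=m/L^2$, the projection step is a contraction with factor $(1-\kappa^{-2})^{1/2}$. For $\mu>1$, Corollary 4.6 gives the ratio $\big(1+(\mu-1)/(420000\,\kappa)\big)^{-1/2}$. The better of the two proves the left inequality.

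For the right inequality, let $D\in\mathfrak D_\mu$. Then $\|D-I\|\le\mu-1$ and $\|DAx\|\ge L\|x\|/2$, so
$$\|x-\alpha DAx\|^2\ge\Big(1-2\alpha\big(m+(\mu-1)L\big)+\tfrac14\alpha^2L^2\Big)\|x\|^2 .$$
Convergence on (21) from $x_0\ne0$ thus forces $\alpha m<8\Delta$. For the operator $F(x)=mx$, every step satisfies $\|x_{k+1}\|\ge(1-2\alpha m)\|x_k\|$. Every attainable ratio is therefore at least $1-16\Delta$. ∎

The last result shows that the metric must react to the iterates and must keep changing. Part (i) adapts the determinant argument of [8].

**Proposition 4.11 (Necessity of feedback).** *Apply (2) to (21) with $\mu m<L$, $\alpha>0$ and $D_k\in\mathfrak D_\mu$. Put $q_0=(1-\mu^2m^2/L^2)^{1/2}$.*

(i) *Suppose $(D_k)$ does not depend on $x_0$. Then an R-linear ratio valid for all starts is at least $q_0$. If $m=0$, the iterates fail to converge to the solution from some start.*

(ii) *Suppose $x_0\ne0$ and $(D_k)$ converges, as it does when its changes are summable. Then $\|x_k\|^{1/k}\to\varrho$ for some $\varrho\ge q_0$. If $m=0$, then $\varrho>1$.*

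**Proof.** For a $2\times2$ matrix $D\in\mathfrak D_\mu$ we have $(\operatorname{tr}D)^2\le4\mu^2\det D$. Also $\operatorname{tr}(DA)=m\operatorname{tr}D$ and $\det(DA)=L^2\det D$. Hence $DA$ has nonreal eigenvalues, and minimizing over $\alpha$ gives
$$\det(I-\alpha DA)=1-\alpha m\operatorname{tr}D+\alpha^2L^2\det D\ge q_0^2 .$$
This determinant exceeds $1$ when $m=0$.

(i) The linear map $x_0\mapsto x_k$ has determinant at least $q_0^{2k}$. One of its two columns therefore has norm at least $q_0^k$, and both claims follow.

(ii) Let $D_k\to\bar D$. The matrix $I-\alpha\bar DA$ is similar to $\varrho$ times a rotation, where $\varrho^2$ is its determinant. It therefore multiplies a suitable norm $\|\cdot\|_*$ by exactly $\varrho$. Every step is invertible, so $x_k\neq0$ and $\|x_{k+1}\|_*/\|x_k\|_*\to\varrho$. ∎

## 5. Conclusion

A diagonal metric can remove the rotational obstruction to the scaled projection method, however narrow the range of its entries. One explicit rule gives convergence without strong monotonicity for VI, MVI and EP. On strongly monotone MVI it reduces the dependence on the condition number from $\kappa^2$ to $\kappa$. A second rule gives the optimal last-iterate rate for monotone equations. At a constant step size, the order of the linear rate improves exactly when $\mu-1$ is large compared with $1/\kappa$.

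These results concern orders of convergence. The constants are very conservative, and we make no claim of practical speed.

Three questions remain open. The first is whether Theorem 4.9 extends to constrained problems, where our sublinear rates concern best and averaged iterates. The second is the true dependence of that theorem on $\varepsilon$. The third is whether the rate of Theorem 4.5 can be obtained without knowing a lower bound on $m$.

## References

[1] M. Alshahrani. A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026).

[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* 12 (1976), 747–756.

[3] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* 28 (1980), 845–848.

[4] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.* 184 (2020), 383–410.

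[5] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proc. ICML* (2021).

[6] P. L. Combettes and B. C. Vũ. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization* 63 (2014), 1289–1318.

[7] M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. *Artif. Intell.* 136 (2002), 215–250.

[8] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423 (2025).

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15 (2004), 229–251.

[10] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194 (2022), 901–935.

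[11] D. V. Hieu, J. J. Strodiot and L. D. Muu. Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013 (2019).

[12] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* 53 (1992), 99–110.

[13] G. Mastroeni. Gap functions for equilibrium problems. *J. Global Optim.* 27 (2003), 411–426.

[14] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* 27 (1983), 320–341.

[15] R. I. Boţ, E. R. Csetnek and D.-K. Nguyen. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. *Found. Comput. Math.* 25 (2025).

[16] J. K. Alcala, Y. T. Chow and M. Sunkula. Moving anchor extragradient methods for smooth structured minimax problems. Preprint (2023).

[17] Y. Cai, A. Oikonomou and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022).
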